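# A Short Convergence Proof for the Modified Cross-Entropy Policy Update

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Reinforcement Learning, a softmax policy can be trained by repeatedly pushing it towards its own greedy action. Laroche and Tachet des Combes (2022) proved that one such rule, the modified cross-entropy update, reaches global optimality at rate $\mathcal O(t^{-1})$ when the optimal policy is unique. In this paper, we give a shorter proof. After a shift of the logits, the softmax normalizer grows at least linearly in the accumulated learning weights, whichever actions are reinforced. Optimality and the rate then follow from one inequality on the values. The argument never uses uniqueness, so it also proves the authors' conjecture that this assumption can be dropped.

## 1 INTRODUCTION

Policy gradient methods (Williams, 1992) are known to find optimal policies in finite Markov decision processes (MDPs) when values are exact and every state is updated enough (Agarwal et al., 2020; Mei et al., 2020; Laroche and Tachet des Combes, 2021). They are, however, slow to undo their past steps. This led Laroche and Tachet des Combes (2022), hereafter LT, to the modified cross-entropy update $U_{\rm mce}$. Their main result assumes a unique optimal policy and has two parts. Divergence of the summed learning weights in every state is necessary and sufficient to guarantee optimality, and the error is at most of the order of the inverse of the accumulated weights.

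LT prove the two parts separately. For optimality, they suppose that the limit is suboptimal, bound the gain of each step from below, and reach a contradiction by summing. The bound is proportional to the probability of the current greedy action, which they control through uniqueness. For the rate, they wait until the optimal action has probability one half, reduce the dynamics to a scalar recursion, and compare it with a differential equation. We know of no other proof for this update.

We follow the softmax normalizer instead. Its growth takes one line to establish, holds from the first step, and does not involve the values. An action that stops being greedy keeps a constant numerator, so its probability decays like the inverse of the normalizer. Complete proofs are in Appendix A. Beyond textbook dynamic programming, the only estimate they need is $e^u\ge 1+u$.

The paper makes three contributions:

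- We prove both parts of LT's result by one argument, with no lower bound on the gain per step other than zero, and no differential equation.
- We remove the uniqueness assumption from both parts, under arbitrary tie-breaking.
- In a short complement, we halve the asymptotic constant of the explicit bound in LT's appendix.

## 2 THE POLICY UPDATE

We consider an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$ of size $n\ge2$, transition kernel $p$, mean rewards $r$, and discount $\gamma\in[0,1)$. The policy at time $t$ is the tabular softmax $\pi_t(a|s)\propto\exp\theta_t(s,a)$. Its exact value functions are $v_t$ and $q_t$, and the optimal ones are $v_\star$ and $q_\star$. An action $a$ is *suboptimal* in $s$ if $q_\star(s,a)<v_\star(s)$. We write $\|\cdot\|$ for the maximum norm.

### 2.1 Modified cross-entropy update: $U_{\rm mce}$

Let $\eta_t\ge0$ be learning rates and $d_t$ state distributions, both of which may depend on the run so far. Let $a_t(s)$ be any maximizer of $q_t(s,\cdot)$, and set

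$$
w_t(s)\doteq\eta_td_t(s),\qquad W_t(s)\doteq\sum_{k<t}w_k(s),\qquad u_t(s)\doteq w_t(s)\big(1-\pi_t(a_t(s)|s)\big).
$$

From an arbitrary $\theta_0\in\mathbb R^{\mathcal S\times\mathcal A}$, LT's update is

$$
\theta_{t+1}(s,a)=\theta_t(s,a)+\begin{cases}u_t(s)&\text{if }a=a_t(s),\\ -u_t(s)/(n-1)&\text{otherwise.}\end{cases}\tag{1}
$$

### 2.2 Unnormalized form

Put $c\doteq n/(n-1)$ and $\mu\doteq\min_{s,a}\pi_0(a|s)>0$. Adding $u_t(s)/(n-1)$ to all the logits of state $s$ leaves the policy unchanged. After this shift, step (1) raises the greedy logit by $c\,u_t(s)$ and fixes the others. Therefore $\pi_t(a|s)=x_t(s,a)/Z_t(s)$, where

$$
x_t(s,a)\doteq\pi_0(a|s)\exp\Big(c\sum_{k<t:\ a_k(s)=a}u_k(s)\Big),\qquad Z_t(s)\doteq\sum_ax_t(s,a).\tag{2}
$$

We call $x_t(s,a)$ the *mass* of action $a$. Masses never decrease, and only the greedy action's mass changes at each step.

**Lemma 1 (Growth of the normalizer).** *For all $s$ and $t$,* $\;1+\mu W_t(s)\le Z_t(s)\le e^{cW_t(s)}$.

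We also need the monotonicity found by LT, which we reprove by their argument.

**Proposition 1 (Monotonicity of $U_{\rm mce}$).** *The sequences $(v_t)$ and $(q_t)$ are nondecreasing and have finite limits $v_\infty$ and $q_\infty$.*

### 2.3 Related updates

By (2), each step mixes the current policy with a greedy one, as in Conservative Policy Iteration (Kakade and Langford, 2002). For a mixing coefficient $\alpha$, such a step contracts the error by a factor $1-(1-\gamma)\alpha$ (Bhandari and Russo, 2021; Liu et al., 2024, Theorem 2.12). Here the coefficient is $1-Z_t(s)/Z_{t+1}(s)$. When it behaves like $1/t$, that estimate gives only about $t^{-(1-\gamma)}$.

Nondecreasing logits are used by Mei and Osband (2026) to analyze an advantage-gated update, assuming a unique optimal policy and a small constant step. Softmax normalizers also enter the analysis of natural policy gradient by Agarwal et al. (2020).

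## 3 THEORETICAL ANALYSIS

Section 3.1 treats optimality and Section 3.2 treats rates. Table 1 compares the two proofs.

| | LT | This paper |
|---|---|---|
| Quantity bounded at each step | Advantage of the new policy | Increment of $Z_t$ |
| Optimality | Contradiction from summed gains | Let $t\to\infty$ in (3) |
| Rate | Scalar recursion and differential equation | Maximize (3) over states |
| Unique optimal policy | Assumed | Not assumed |

*Table 1: Structure of the two proofs. Inequality (3) appears below.*

### 3.1 Convergence and global optimality

Agarwal et al. (2020) analyze softmax policy gradient by taking the monotone limit of the values and sorting the actions by their limiting values. Laroche and Tachet des Combes (2021) allow general update distributions and identify the condition

$$
W_\infty(s)=\sum_{t=0}^\infty\eta_td_t(s)=\infty\quad\text{for every }s\in\mathcal S.\tag{C}
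$$

LT carry this approach over to $U_{\rm mce}$. We keep their monotone limit, their observation that greedy actions eventually maximize $q_\infty$, and their bounded-logit argument for necessity.

**Theorem 1 (Convergence and optimality of $U_{\rm mce}$).** *For any $\theta_0$ and any tie-breaking:*

*(i) Under (C), $v_t\to v_\star$ and $q_t\to q_\star$.*

*(ii) If $W_\infty(s)<\infty$ in a state $s$ that has a suboptimal action, then $v_\infty(s)<v_\star(s)$. Moreover, $q_\infty(s',a')<q_\star(s',a')$ whenever $\gamma\,p(s|s',a')>0$.*

When the optimal policy is unique, every state has a suboptimal action, so (C) is equivalent to $v_t\to v_\star$. It is then also equivalent to $q_t\to q_\star$ if $\gamma>0$ and every state has an incoming transition. Thus (C) is necessary and sufficient to *guarantee* $q_t\to q_\star$, as LT state. Necessity for $q_t$ cannot hold in every individual MDP, since $\gamma=0$ gives $q_t=q_\star$ from the start.

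Part (i) with several optimal policies is the conjecture in Section 3.1 of LT. We obtain it from the following inequality, which holds for all $s$ and $t$ with a finite constant $K$:

$$
0\le\max_aq_\infty(s,a)-v_t(s)\le\frac{K}{1+\mu W_t(s)}+\gamma\|v_\infty-v_t\|.\tag{3}
$$

### 3.2 Asymptotic convergence rates

Rates in $\mathcal O(t^{-1})$ are often obtained by telescoping the reciprocal of the error (see Liu et al., 2024, Theorem 2.8), or by comparison with a differential equation (Laroche and Tachet des Combes, 2021; LT). Lemma 1 is a relative of both devices, because $Z_t(s)$ is eventually inversely proportional to the probability of each suboptimal action. The difference is that the lemma applies before the limit is known to be optimal, so it serves both theorems.

**Theorem 2 (Convergence rates of $U_{\rm mce}$).** *Under (C), there is a finite $K$ such that, for all $t$,*

$$
\|q_\star-q_t\|\le\|v_\star-v_t\|\le\frac{K}{(1-\gamma)\big(1+\mu\min_sW_t(s)\big)}.
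$$

*In particular, both errors are $\mathcal O\big((\sum_{k<t}\eta_k\min_sd_k(s))^{-1}\big)$, and they are $\mathcal O(t^{-1})$ when the weights $w_t(s)$ are bounded away from zero.*

The sum runs over the updates that produced $q_t$, as in LT's proof. Their statement also includes the term $k=t$. For bounded learning rates, this changes only the constant. For unbounded ones, it must be read as a bound on $q_{t+1}$, since $q_t$ does not depend on $\eta_t$.

The constant $K$ depends on the run, like the starting time of LT's bound. Their appendix also gives an asymptotic constant that does not depend on the initialization. The next proposition improves that constant by a factor of two. It is not needed for Theorems 1 and 2.

**Proposition 2 (Asymptotic constant).** *Assume (C). Let $D\doteq\sup_{\pi,s,a}q_\pi(s,a)-\inf_{\pi,s,a}q_\pi(s,a)$. Let $\mathcal S'$ be a nonempty set of states that optimal actions never leave, for instance $\mathcal S$. Then*

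$$
\limsup_{t\to\infty}\ \Big(\min_{s\in\mathcal S'}W_t(s)\Big)\max_{s\in\mathcal S'}\big(v_\star(s)-v_t(s)\big)\le\frac{(n-1)D}{n(1-\gamma)}.\tag{4}
$$

## 4 CONCLUSION

The convergence of $U_{\rm mce}$ comes down to two facts: the masses of suboptimal actions eventually stop changing, and the total mass grows at least linearly in the learning weights. Together they give optimality and the rate, with or without ties.

The argument uses exact values and does not bound the time at which the masses stop changing. It also does not cover LT's unmodified cross-entropy update, whose values need not be monotone.

## A THEORY

### A.1 Notations and preliminaries

Write $(Pv)(s,a)\doteq\sum_{s'}p(s'|s,a)v(s')$. We use three textbook facts (Puterman, 1994; Sutton and Barto, 1998).

- **Evaluation.** Every policy $\pi$ satisfies $v_\pi(s)=\sum_a\pi(a|s)q_\pi(s,a)$, $\;q_\pi=r+\gamma Pv_\pi$, and $\|v_\pi\|\le\|r\|/(1-\gamma)$.
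- **Improvement.** If $\sum_a\pi'(a|s)q_\pi(s,a)\ge v_\pi(s)$ for all $s$, then $v_{\pi'}\ge v_\pi$.
- **Optimality.** The function $v_\star=\max_\pi v_\pi$ is the unique solution of $v(s)=\max_a(r+\gamma Pv)(s,a)$ for all $s$, and $q_\star=r+\gamma Pv_\star$.

### A.2 Convergence, optimality, and rates proofs (Sections 2 and 3)

**Lemma 1 (Growth of the normalizer).** $\;1+\mu W_t(s)\le Z_t(s)\le e^{cW_t(s)}$.

*Proof.* Fix $s$ and omit it. The upper bound follows from (2) and $0\le u_k\le w_k$.

For the lower bound, let $y\doteq x_t(a_t)$ be the greedy action's mass and $z\doteq Z_t-y$ the remaining mass, so that $u_t=w_tz/(y+z)$. Every mass is at least $\mu$. Hence $y\ge\mu$ and $z\ge(n-1)\mu$, which gives $1/y+1/z\le c/\mu$. Therefore

$$
Z_{t+1}-Z_t=y\,(e^{cu_t}-1)\ \ge\ c\,y\,u_t=\frac{c\,w_t}{1/y+1/z}\ \ge\ \mu\,w_t.\tag{5}
$$

Summing from $Z_0=1$ gives the claim. ∎

**Proposition 1 (Monotonicity of $U_{\rm mce}$).** *$(v_t)$ and $(q_t)$ are nondecreasing and have finite limits.*

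*Proof.* Fix $s$ and omit it. An action $a\ne a_t$ keeps its mass and $Z_{t+1}\ge Z_t$, so $\pi_{t+1}(a)\le\pi_t(a)$. Since both policies sum to one,

$$
\sum_a\pi_{t+1}(a)q_t(a)-v_t=\sum_{a\ne a_t}\big(\pi_t(a)-\pi_{t+1}(a)\big)\big(q_t(a_t)-q_t(a)\big)\ge0.
$$

This holds in every state, so $v_{t+1}\ge v_t$ by policy improvement. The bounded sequence $(v_t)$ thus increases to a limit $v_\infty$, and $q_t=r+\gamma Pv_t$ increases to $q_\infty=r+\gamma Pv_\infty$. ∎

**Theorem 1 (Convergence and optimality of $U_{\rm mce}$).** *(i) Under (C), $v_\infty=v_\star$ and $q_\infty=q_\star$. (ii) If $W_\infty(s)<\infty$ and $s$ has a suboptimal action, then $v_\infty(s)<v_\star(s)$, and $q_\infty(s',a')<q_\star(s',a')$ whenever $\gamma\,p(s|s',a')>0$.*

*Proof of (i).* Let $\Delta(s,a)\doteq\max_bq_\infty(s,b)-q_\infty(s,a)\ge0$. If $\Delta(s,a)>0$, then some action $b$ has $q_t(s,b)>q_t(s,a)$ for all large $t$. So $a$ is greedy in $s$ only finitely often, and its mass is eventually constant. As there are finitely many pairs $(s,a)$,

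$$
K\doteq\sup_{t,s}\sum_ax_t(s,a)\Delta(s,a)<\infty.
$$

Now decompose

$$
\max_aq_\infty(s,a)-v_t(s)=\sum_a\pi_t(a|s)\Delta(s,a)+\sum_a\pi_t(a|s)\big(q_\infty(s,a)-q_t(s,a)\big).
$$

Both sums are nonnegative. The first is at most $K/Z_t(s)$. The second is at most $\gamma\|v_\infty-v_t\|$, because $q_\infty-q_t=\gamma P(v_\infty-v_t)$. With Lemma 1, this proves (3).

Under (C), the right side of (3) tends to zero. Hence $v_\infty(s)=\max_aq_\infty(s,a)=\max_a(r+\gamma Pv_\infty)(s,a)$ for all $s$. This is the optimality equation, so $v_\infty=v_\star$ and $q_\infty=q_\star$.

*Proof of (ii).* Let $b$ be suboptimal in $s$. Its mass is at least $\mu$, so Lemma 1 gives $\pi_t(b|s)\ge\mu e^{-cW_\infty(s)}$. Since $q_t(s,a)\le q_\star(s,a)\le v_\star(s)$ for all $a$,

$$
v_\star(s)-v_t(s)\ge\mu e^{-cW_\infty(s)}\big(v_\star(s)-q_\star(s,b)\big)>0.
$$

This bound does not depend on $t$, so $v_\infty(s)<v_\star(s)$. The claim on $q_\infty$ follows from $q_\star-q_\infty=\gamma P(v_\star-v_\infty)$ and $v_\star\ge v_\infty$. ∎

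**Theorem 2 (Convergence rates of $U_{\rm mce}$).** *Under (C), $\|q_\star-q_t\|\le\|v_\star-v_t\|\le K/\big[(1-\gamma)(1+\mu\min_sW_t(s))\big]$.*

*Proof.* By Theorem 1(i), $\max_aq_\infty(s,a)=v_\infty(s)=v_\star(s)$. Maximizing (3) over $s$ gives

$$
\|v_\star-v_t\|\le\frac{K}{1+\mu\min_sW_t(s)}+\gamma\|v_\star-v_t\|.
$$

Rearrange, and use $\|q_\star-q_t\|\le\gamma\|v_\star-v_t\|$. The $\mathcal O$ statements follow from $\min_sW_t(s)\ge\sum_{k<t}\eta_k\min_sd_k(s)$. ∎

### A.3 Asymptotic constant proof (Section 3.2)

**Proposition 2 (Asymptotic constant).** *Under (C), inequality (4) holds.*

*Proof.* Let $m_t(s)$ be the probability that $\pi_t$ gives to the suboptimal actions of $s$. We first show that $\limsup_tW_t(s)m_t(s)\le1/c$. This is trivial if $s$ has no suboptimal action, so fix a state that has one and omit it from the notation.

By the proof of Theorem 1(i), only optimal actions are greedy for large $t$. The suboptimal ones then have a constant total mass $B>0$, and $m_t=B/Z_t$. In the notation of (5), $z\ge B$, so $u_t\ge w_tB/(y+B)$. For large $t$, the quantity $\Phi_t\doteq Z_t/B+\sum_a\log x_t(a)$ therefore satisfies

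$$
\Phi_{t+1}-\Phi_t\ge c\,u_t\,(y/B+1)\ge c\,w_t.
$$

Summing gives $cW_t\le Z_t/B+n\log Z_t+\mathcal O(1)$. Multiply by $m_t=B/Z_t$. Since $Z_t\to\infty$ by Lemma 1, we get $cW_tm_t\le1+o(1)$, as claimed.

Now let $E_t\doteq\max_{s\in\mathcal S'}(v_\star(s)-v_t(s))$ and take $s\in\mathcal S'$. The difference $v_\star(s)-q_t(s,a)$ is at most $\gamma E_t$ if $a$ is optimal, and at most $D$ otherwise. Averaging over $\pi_t(\cdot|s)$ and maximizing over $s\in\mathcal S'$ yields

$$
(1-\gamma)E_t\le D\max_{s\in\mathcal S'}m_t(s).
$$

Multiplying by $\min_{s\in\mathcal S'}W_t(s)$ and applying the first part gives (4). ∎
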